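# Adaptive estimation in linear mixed models with unknown noise and unknown dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the joint density of the random intercept and slope in a linear mixed model with $N$ individuals and equidistant visits $0,\dots,J$, when both the noise density and the dropout rule are unknown. Dropout is at random, and the probability of completing the study is bounded below. The noise density is within a factor $1\pm\kappa$ of an unknown light-tailed density with analytic square root, and no regularity is required of this factor. The target is bounded and light-tailed, and its square root has Sobolev regularities $b_1\ge1$ in the intercept and $b_2\ge1/3$ in the slope. With $1/\bar b=1/b_1+1/b_2$ and $\nu=\min(b_1,3b_2)$, we prove that the minimax squared $\mathbb L^2$-risk is, up to logarithmic factors,
$$N^{-2\bar b/(2\bar b+1)}+J^{-\nu}+\kappa^{6\nu/(\nu+2)},$$
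provided that $b_1\ge2b_2$, or $\kappa=0$, or $\kappa\ge N^{-1/6}$. Otherwise our upper bound has one more term. The estimator uses $\kappa$, adapts to $(b_1,b_2)$ and needs no dropout model. The exponent of $\kappa$ comes from counting arithmetic patterns of three visits. For fixed $\kappa>0$ no rate faster than logarithmic is possible, however long the follow-up.

**Keywords.** Deconvolution, dropout, linear mixed models, minimax rates, missing at random, model selection.

## 1 Introduction

We consider $N$ individuals scheduled for visits at the times $t_j=j\Delta$, $j=0,\dots,J$, where $\Delta>0$ is fixed and $J\ge4$. The measurements follow the model
$$Y_{k,j}=\alpha_k+\beta_kt_j+\epsilon_{k,j}.\tag{1}$$
The random effects $\theta_k=(\alpha_k,\beta_k)$ have joint density $f$, with marginals $f_\alpha$ and $f_\beta$. The errors are i.i.d. with centered density $g$ and are independent of the random effects. Individual $k$ leaves after visit $\tau_k$, so we observe $\tau_k$ and $Y_{k,0},\dots,Y_{k,\tau_k}$. Individuals are i.i.d., and dropout is *at random* in the sense of Rubin (1976):
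$$\mathbb P(\tau_k=j\mid\theta_k,\epsilon_{k,0},\dots,\epsilon_{k,J})=\pi_j(Y_{k,0},\dots,Y_{k,j}),\tag{2}$$
where the $\pi_j$ are nonnegative measurable functions with sum one. We want to estimate $f$ when $g$ and $\pi=(\pi_j)$ are both unknown.

Without dropout, Comte and Samson (2012) estimate the marginals by deconvolution. Dion (2014) shows that a long follow-up removes the difficulty of deconvolution. If $J$ is large enough, $f_\beta$ can be estimated at the *direct rate*, that is, the rate available when the random effects are observed. Her bound involves the noise only through its characteristic function on $[-1,1]$, even when the noise has to be estimated, so the regularity of $g$ plays no role. She leaves open the estimation of $f$ over anisotropic classes and the improvement of the estimator of $f_\alpha$.

This gain rests on the late visits, which are the ones lost to dropout. Individuals who attend them have been selected on their earlier measurements, so Fourier estimators are biased. Likelihood methods may ignore a rule of the form (2), but they involve the whole density $g$. It is therefore unclear whether the direct rate survives when neither $g$ nor $\pi$ is known.

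We answer this question for noise densities $g=g_0(1+\xi)$, where $g_0$ is smooth and unknown and $\xi$ is only assumed to satisfy $|\xi|\le\kappa$. The case $\kappa=0$ is a nonparametric class of smooth noises, while a fixed $\kappa>0$ imposes no regularity at all. Under assumptions (A1)–(A3) below, and for regularities $b_1\ge1$ and $b_2\ge1/3$ of $\sqrt f$, put
$$r_N=N^{-\frac{2\bar b}{2\bar b+1}}+J^{-\nu}+\kappa^{\frac{6\nu}{\nu+2}},\qquad \frac1{\bar b}=\frac1{b_1}+\frac1{b_2},\qquad \nu=\min(b_1,3b_2).\tag{3}$$
Up to logarithms, $r_N$ is a lower bound for the minimax risk. An adaptive estimator attains it if $b_1\ge2b_2$, or $\kappa=0$, or $\kappa\ge N^{-1/6}$. The first term is the direct rate and the second is the cost of a finite follow-up. The third is the cost of knowing neither the noise nor the rule, and neither more individuals nor more visits reduce it by more than a logarithmic factor.

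The third term is our main finding. Over $n$ visits, a simple perturbation bound charges $n\kappa^2$ for the factor $1+\xi$. We show that, for $n$ somewhat smaller than $\kappa^{-2}$, the part of $\xi$ that cannot be learned costs only $n^2\kappa^6$. The random intercept and slope average out fast oscillations of $g$, unless the oscillations at three or more visits cancel. Three given frequencies can cancel on at most $n^2$ triples of visits. Conversely, we build a rule (2) which uses these triples to imitate dropout driven by the unobserved $\theta_k$. Balancing $n^2\kappa^6$ with the squared bias $n^{-\nu}$ gives (3).

Section 2 contains the estimator, an oracle inequality (Theorem 4) and the lower bounds (Theorem 6). Section 3 relates them to earlier work, Section 4 lists what remains open, and Section 5 contains the proofs.

## 2 Construction of the estimator, risk bounds and adaptive results

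We write $\|\cdot\|$ for the $\mathbb L^2$-norm, $h^*(u)=\int e^{\mathrm iu\cdot x}h(x)dx$ for the Fourier transform, $H(q,q')=\|\sqrt q-\sqrt{q'}\|$ for the Hellinger distance, and $\ell=\log N$. For $m=(m_1,m_2)$, $\Pi_m$ is the orthogonal projection on the functions with spectrum in $[-m_1,m_1]\times[-m_2,m_2]$, and
$$B(m)=\|\sqrt f-\Pi_m\sqrt f\|^2 .$$
Let $L\ge1$, $\kappa\in[0,1/2]$ and $p\in(0,1)$. We make three assumptions.

**(A1)** $f$ belongs to the set $\mathcal F$ of densities with $\|f\|_\infty\le L$ and $\int e^{|\theta|/L}f(\theta)d\theta\le L$.

**(A2)** $g$ belongs to the set $\mathcal G(\kappa)$ of centered densities $g_0(1+\xi)$, where $|\xi|\le\kappa$ and $g_0$ is a density with
$$\int e^{|x|/L}g_0(x)dx\le L,\qquad\int e^{|u|/L}|(\sqrt{g_0})^*(u)|^2du\le L .$$

**(A3)** The rule satisfies (2), and $\pi_J\ge p$ everywhere.

For $L$ large, $g_0$ may be Gaussian, logistic or Gumbel. No symmetry is assumed. Assumption (A3) is the usual positivity condition. The estimator uses $L$ and $\kappa$, but not $p$.

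All statements are for $N\ge N_0$. The positive constants $c,C,N_0$ depend only on $L,\Delta,p$ and, when a Sobolev class appears, on its parameters. In particular $J$ and $\kappa$ may depend on $N$ in any way.

### 2.1 Estimator using the first $n$ visits: $\hat f_n$

We call $n$ the horizon and take it in
$$\mathcal N=\{n\in\mathbb N:\ 4\le n\le\min(J+1,\,N,\,(\kappa\ell)^{-2})\}.$$
Define
$$m(n)=\Big(\frac{n^{1/2}}\ell,\frac{n^{3/2}}\ell\Big),\qquad v(n)=n^2\kappa^6+\min\Big(\frac{n^{3/2}}N,\,n\kappa^2\Big).$$
Let $d_n=n^{3/2}$ if $n^{3/2}/N<n\kappa^2$, and $d_n=1$ otherwise. Put $U_n=6\ell^3d_n$. We first reduce $\mathcal F$ and $\mathcal G(\kappa)$ to finite sets by looking only at low frequencies.

**Lemma 1.** *Let $d\in\{1,2\}$ and $m_1,\dots,m_d\ge1$. The functions $h$ on $\mathbb R^d$ with $\int e^{|x|/L}h^2\le4L$ can be partitioned into at most $\exp(C\ell^{d+1}m_1\cdots m_d)$ cells, such that two functions in the same cell satisfy $|h^*-h'^*|\le N^{-10}$ on $\prod_i[-m_i,m_i]$.*

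For $m\in\mathcal M=\{1,\dots,N\}^2$, partition $\mathcal F$ according to the cell of $\sqrt f$. Let $\mathcal F_m$ contain one density from each nonempty part.

For each $g\in\mathcal G(\kappa)$ fix a representation as in (A2) and write
$$g=\psi\gamma,\qquad\psi=\sqrt{g_0},\qquad\gamma=\psi(1+\xi).$$
Partition $\mathcal G(\kappa)$ according to the cells of $\psi$ and $\gamma$ for the interval $[-U_n,U_n]$. Let $\mathcal G_n$ contain one density from each nonempty part. Then
$$\log|\mathcal F_m|\le C\ell^3m_1m_2,\qquad\log|\mathcal G_n|\le C\ell^5d_n.\tag{4}$$

A *candidate* is a pair $s=(f',g')\in\mathcal F_m\times\mathcal G_n$, together with its index $m\in\mathcal M$. Its likelihood and penalty are
$$q_s(y_0,\dots,y_j)=\int f'(\alpha,\beta)\prod_{l=0}^jg'(y_l-\alpha-\beta t_l)\,d\alpha\,d\beta,\qquad\operatorname{pen}(s)=\ell^6\,\frac{m_1m_2+d_n}N .$$
Let $O_k=(Y_{k,0},\dots,Y_{k,\tau_k\wedge(n-1)})$. We compare candidates with the robust test statistic of Baraud and Birgé (2018),
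$$T(s,s')=\frac1N\sum_{k=1}^N\frac{\sqrt{q_{s'}(O_k)}-\sqrt{q_s(O_k)}}{\sqrt{q_{s'}(O_k)}+\sqrt{q_s(O_k)}}\qquad(0/0=0),$$
which does not involve $\pi$. Let $\hat s=(\check f,\check g)$ minimize
$$\operatorname{crit}(s)=\max_{s'}\{T(s,s')-\operatorname{pen}(s')\}+\operatorname{pen}(s).$$
The estimator at horizon $n$ is
$$\hat f_n=\Pi_{4m(n)}\check f.$$

### 2.2 Risk bound for the estimator $\hat f_n$

Let $H_n(s,s')$ be the Hellinger distance between the laws of the complete vector $(Y_0,\dots,Y_{n-1})$ under two pairs $s$ and $s'$. Two noise densities in the same part may be at distance of order $\kappa$. The next proposition, which is the central step, shows that they can nevertheless give much closer laws for the data.

**Proposition 2.** *Let $n\in\mathcal N$, and let $g,g'$ lie in the same part of $\mathcal G(\kappa)$. For every density $f$,*
$$H_n^2\big((f,g),(f,g')\big)\le C\big(B(m(n))+v(n)+N^{-1}\big).$$

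It leads to a bound in which the first term is the usual compromise of direct density estimation,
$$\mathcal O=\min_{m\in\mathcal M}\Big\{B(m)+\ell^6\frac{m_1m_2}N\Big\}.$$

**Proposition 3.** *Under (A1)–(A3), with probability at least $1-1/N$, for all $n\in\mathcal N$,*
$$\|\hat f_n-f\|^2\le C\big(\mathcal O+B(m(n))+\ell^6v(n)\big).\tag{5}$$

The second term decreases with $n$ and the third increases. The best horizon in (5) can thus be much smaller than $J$.

### 2.3 Adaptive selection of $n$ and oracle risk bound

As in Dion (2014), we select the observation time by the method of Goldenshluger and Lepski (2011). Put $V(n)=\ell^7v(n)$ and
$$\widehat G(n)=\max_{n'\in\mathcal N,\,n'\ge n}\big(\|\hat f_n-\hat f_{n'}\|^2-V(n')\big)_+,\qquad\hat n=\operatorname*{argmin}_{n\in\mathcal N}\{\widehat G(n)+V(n)\}.$$
The final estimator is $\hat f=\hat f_{\hat n}$, with $\hat f=0$ if $\mathcal N$ is empty.

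**Theorem 4.** *Under (A1)–(A3), if $\mathcal N$ is not empty,*
$$\mathbb E\|\hat f-f\|^2\le C\min_{m\in\mathcal M}\Big\{B(m)+\ell^6\frac{m_1m_2}N\Big\}+C\min_{n\in\mathcal N}\{B(m(n))+V(n)\}.$$

For rates we use the anisotropic class
$$\mathcal A_b(M)=\Big\{f\in\mathcal F:\ \int(|u_1|^{2b_1}+|u_2|^{2b_2})\,|(\sqrt f)^*(u)|^2du\le M\Big\}.$$

**Corollary 5.** *Assume (A2), (A3) and $f\in\mathcal A_b(M)$ with $b_1\ge1$, $b_2\ge1/3$. Then*
$$\mathbb E\|\hat f-f\|^2\le C\ell^C(r_N+e_N),\qquad e_N=\min\big(N^{-\frac{2\nu}{2\nu+3}},\,\kappa^{\frac{2\nu}{\nu+1}}\big).$$
*The same bound holds for the estimators of $f_\alpha$ and $f_\beta$ obtained by integrating $\hat f$ over $[-\ell^2,\ell^2]$ in the other variable.*

### 2.4 Lower bounds and minimax rate

Let $\mathcal R=\inf_{\tilde f}\sup\mathbb E\|\tilde f-f\|^2$. The infimum is over all estimators, and the supremum is over $f\in\mathcal A_b(M)$ and all $g,\pi$ satisfying (A2) and (A3). Let $\mathcal R_1$ and $\mathcal R_2$ be the corresponding risks for $f_\alpha$ and $f_\beta$. Put $\nu_1=b_1$ and $\nu_2=3b_2$.

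**Theorem 6.** *Let $b_1\ge1$, $b_2\ge1/3$, and let $L$ and $M$ be large enough. For all $J\ge4$ and $\kappa\in[0,1/2]$:*

*(a) $\mathcal R\ge cN^{-2\bar b/(2\bar b+1)}$;*

*(b) $\min(\mathcal R,\mathcal R_i)\ge c\ell^{-C}\big(J^{-\nu_i}+\kappa^{6\nu_i/(\nu_i+2)}\big)$ for $i=1,2$;*

*(c) $\min(\mathcal R,\mathcal R_2)\ge c\min\big(\kappa^6,(\log N)^{-b_2}\big)$.*

The proof uses only the standard Gaussian $g_0$, and rules with a single possible dropout time. It works for every fixed $p<1$, so a small fixed proportion of dropouts is enough.

**Corollary 7.** *Under the assumptions of Theorem 6, if $b_1\ge2b_2$, or $\kappa=0$, or $\kappa\ge N^{-1/6}$, then*
$$c\ell^{-C}r_N\le\mathcal R\le C\ell^Cr_N,$$
*and $\hat f$ attains the upper bound without knowledge of $b$, $M$, $g$ or $\pi$.*

Indeed, $e_N\le r_N$ in each case. If $b_1\ge2b_2$ then $\nu\ge3\bar b$, so $e_N$ is at most the direct rate. If $\kappa=0$ then $e_N=0$. If $\kappa\ge N^{-1/6}$, the last term of $r_N$ is at least $N^{-2\nu/(2\nu+4)}$.

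For example, $b=(3,1)$ gives $r_N=N^{-3/5}+J^{-3}+\kappa^{18/5}$. Up to logarithms, the direct rate is then attainable if and only if $J\ge N^{1/5}$ and $\kappa\le N^{-1/6}$.

## 3 Comparisons with previous results

We begin with complete data. Proposition 11 of Dion (2014) gives the direct rate for $f_\beta$ with unknown noise and long follow-up, uniformly over noises with $|g^*|$ bounded below on $[-1,1]$. The noises used for Theorem 6 are symmetric and satisfy $g^*(u)\ge e^{-u^2/2}/2$, so her result covers them. Theorem 6(c) shows that, for fixed $\kappa>0$, dropout at random turns this polynomial rate into at best a logarithmic one, for every estimator and every $J$.

The loss requires both unknowns. If $\pi$ is known, keeping each completer with probability $p/\pi_J$ produces a sample without dropout, of expected size $pN$. If $g$ is known, take $\mathcal G_n=\{g\}$, $d_n=1$ and $n=\min(J+1,N)$. The proof of Proposition 3 then does not need Proposition 2, and all terms in $\kappa$ disappear.

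Corollary 5 also addresses the two open questions of Dion (2014). It treats the joint density over anisotropic classes. It gives a polynomial rate for $f_\alpha$ when $J$ and $1/\kappa$ grow at least polynomially, whereas deconvolution of $Y_{k,0}$ is logarithmic for Gaussian noise. On the other hand, we assume exponential moments and joint smoothness and we lose logarithms, so her complete-data theorem for $f_\beta$ is not a special case of ours. For identification in panels of fixed length we refer to Arellano and Bonhomme (2012). For binomial mixtures, Lee and Kennedy (2026) obtain minimax rates with terms analogous to the first two of (3); their kernel is known and their numbers of trials are fixed in advance.

We turn to missing data. Zou, Hu, Kremling and Näf (2026) show that, under positivity, a sieve likelihood estimator of the density of the data can ignore missingness at random at the cost of a constant. Inequality (9) below expresses the same principle. Adusumilli, Gu and Tao (2026) study likelihood estimation of a prior from adaptively run experiments. In our problem the principle is not enough, because $\mathcal G(\kappa)$ is not totally bounded in Hellinger distance when $\kappa>0$. Treating $\xi$ as a plain misspecification gives $\kappa^{2\nu/(\nu+1)}$ in place of $\kappa^{6\nu/(\nu+2)}$.

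Theorem 6 is in the spirit of Robins and Ritov (1997), who showed the limits of ignoring an irregular selection rule. Molenberghs et al. (2008) showed that every informative missingness model has a counterpart at random with the same fit, but that counterpart need not be a mixed model with i.i.d. errors. Our construction stays inside (1) and imitates dropout driven by the random effects, as modelled by Wu and Carroll (1988). Finally, the power six is related to the role of third-order invariants in multireference alignment (Perry et al., 2019). To our knowledge, Proposition 2 and the matching dropout rule are new.

## 4 Concluding remarks

Under (A1)–(A3), a long follow-up still gives the direct rate, up to logarithms, when the unknown noise is smooth. Regularity of the noise can no longer be dispensed with, and, contrary to what happens in deconvolution, it helps.

Some questions remain. When $b_1<2b_2$ and $0<\kappa<N^{-1/6}$, we do not know whether the term $e_N$ is necessary. We have not determined the logarithmic factors, nor the full minimax rates for the marginals. The estimator searches over very large finite sets and is not meant for computation. The least favorable rules oscillate very fast, and a smooth dropout model would exclude them. They also use the equal spacing of the visits, so irregular schedules may lead to a different exponent.

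## 5 Proofs

### 5.1 Inequalities and notations

We use three standard inequalities.

- *Bernstein.* If $T_1,\dots,T_N$ are i.i.d. with $|T_1|\le1$ and $\mathbb ET_1^2\le\sigma^2$, their mean exceeds $\mathbb ET_1+\sqrt{2\sigma^2x/N}+x/N$ with probability at most $e^{-x}$.
- *Hoeffding.* A sum of $n$ independent centered variables bounded by $a$ exceeds $xa\sqrt n$ with probability at most $e^{-x^2/2}$.
- *Rio (2009).* For real martingale differences $D_j$ and $q\ge2$, $\|\sum D_j\|_q^2\le(q-1)\sum\|D_j\|_q^2$.

A quantity is *negligible* if it is $O(N^{-A})$ for every $A$, uniformly in $J,\kappa,n,f,g,\pi$.

Let $X$ be the matrix with rows $x_j=(1,j\Delta)$, $0\le j<n$, and let $\Sigma_n=(X^\top X)^{-1}$. The least squares estimator is $\tilde\theta=\Sigma_nX^\top Y=\theta+Z$, where $Z=\Sigma_nX^\top\epsilon$. We have
$$\frac1n\le(\Sigma_n)_{11}\le\frac4n,\qquad(\Sigma_n)_{22}=\frac{12}{\Delta^2(n^3-n)}.\tag{6}$$

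### 5.2 Proof of Lemma 1

By the Cauchy–Schwarz inequality, $\int e^{|x|/(4L)}|h|\le C$. So $h^*$ is analytic and bounded by $C$ on every polydisc of radius $r=1/(8L)$ with a real center.

Cover the rectangle by $Cm_1\cdots m_d$ cubes of half-side $r/2$. On a cube with center $u^0$, write $h^*(u)=\sum_ka_k((u-u^0)/r)^k$ with multi-indices $k$. Cauchy's estimates give $|a_k|\le C$, and the monomials are bounded by $2^{-|k|}$. The terms with $|k|>C\ell$ sum to at most $N^{-11}$.

Round the real and imaginary parts of the $O(\ell^d)$ remaining coefficients to multiples of $N^{-11}$. The rounded values on all the cubes define the cells. $\square$

### 5.3 Proof of Proposition 2

Since $\ell^3\le U_n\le N^2$, Lemma 1 and (A2) give $\|\psi-\psi'\|\le CN^{-9}$. If $d_n=1$, then
$$H_n^2\le nH^2(g,g')\le n(2\kappa+CN^{-9})^2,$$
which suffices. Assume from now on that $d_n=n^{3/2}$. Assume also that $B(m(n))\le1/2$, since otherwise the claim is trivial.

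*Step 1: a band-limited density.* Let $\bar f=(\Pi_{m(n)}\sqrt f)^2/\|\Pi_{m(n)}\sqrt f\|^2$. Then $H^2(f,\bar f)\le4B(m(n))$. Hellinger distances decrease under Markov kernels, so we may replace $f$ by $\bar f$.

For $R>0$ define the symmetric set
$$\mathcal C(R)=\Big\{u\in\mathbb R^n:\ \Big|\sum_ju_j\Big|\le R\,n^{1/2},\ \ \Big|\sum_jju_j\Big|\le R\,n^{3/2}\Big\}.$$
The operator $\mathcal Kh(y)=\int\bar f(\theta)h(y-X\theta)d\theta$ is a contraction of $\mathbb L^1(\mathbb R^n)$. Its Fourier multiplier $\bar f^*(X^\top u)$ vanishes outside $\mathcal C(\ell^3)$.

Put $\Psi=\psi^{\otimes n}$ and $\Gamma=\gamma^{\otimes n}$, and define $\Psi',\Gamma'$ likewise. We must compare the densities $q=\mathcal K(\Psi\Gamma)$ and $q'=\mathcal K(\Psi'\Gamma')$. As $\int g_0\xi=0$, we have $1\le\|\gamma\|^2\le1+\kappa^2$, hence $\|\Gamma\|^2\le e$. Write $P_S$ for the projection on the functions with spectrum in $S$, and let $Q=[-U_n,U_n]^n$.

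**Lemma 8.** *The norm $\|\Psi-P_{\mathcal C(\ell^3)}\Psi\|$ is negligible, and $\|P_{\mathcal C(2\ell^3)\setminus Q}\,\Gamma\|^2\le C(n^2\kappa^6+N^{-1})$.*

*Step 2: decomposition of $q-q'$.* Let $D=\Gamma-\Gamma'$, and split
$$D_1=P_{\mathcal C(2\ell^3)}D,\quad D_2=D-D_1,\qquad\Psi_1=P_{\mathcal C(\ell^3)}\Psi,\quad\Psi_2=\Psi-\Psi_1 .$$
The function $P_Q\Gamma$ is the tensor power of the projection of $\gamma$ on the frequencies $[-U_n,U_n]$. A telescoping sum therefore gives $\|P_QD\|\le CnN^{-9}$. By Lemma 8, applied to $\Gamma$ and $\Gamma'$,
$$\|D_1\|^2\le C(n^2\kappa^6+N^{-1}).\tag{7}$$
The Fourier transform of $\Psi_1D_2\in\mathbb L^1$ is a multiple of $\Psi_1^*\star D_2^*$, which vanishes on $\mathcal C(\ell^3)$. Hence $\mathcal K(\Psi_1D_2)=0$, and
$$q-q'=a+r,\qquad a=\mathcal K(\Psi D_1),\qquad r=\mathcal K\big(\Psi_2D_2+(\Psi-\Psi')\Gamma'\big).$$
Here $\|r\|_1\le C\|\Psi_2\|+Cn\|\psi-\psi'\|\le C/N$. Let $q_0=\mathcal K(\Psi^2)$ be the density of the data with noise $g_0$. The Cauchy–Schwarz inequality gives $a^2\le q_0\,\mathcal K(D_1^2)$, so
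$$\int a^2/q_0\le\|D_1\|^2.\tag{8}$$

*Step 3: Hellinger distance.* Let $\theta\sim\bar f$, $\epsilon_j\sim g_0$ and $W=\prod_j(1+\xi(\epsilon_j))$. Then $q(Y)/q_0(Y)=\mathbb E[W\mid Y]$. We have $\log W\ge\sum_j\xi(\epsilon_j)-n\kappa^2$ and $n\kappa^2\le\ell^{-2}$. Hoeffding's inequality thus gives $\mathbb P(W<e^{-2})\le e^{-\ell^2/2}$.

On the set $E=\{q<q_0/15\}$, Markov's inequality gives $\mathbb P(W<e^{-2}\mid Y)\ge1/2$. Hence $\int_Eq_0\le2e^{-\ell^2/2}$.

Separating the cases $|r|\ge|a|$ and $|r|<|a|$, we get
$$(\sqrt q-\sqrt{q'})^2\le2|r|+\min(2|a|,\,4a^2/q).$$
Use $2|a|\le q_0+a^2/q_0$ on $E$, and $4a^2/q\le60a^2/q_0$ outside $E$. With (8),
$$H^2(q,q')\le2\|r\|_1+\int_Eq_0+60\|D_1\|^2 .$$
Inequality (7) concludes the proof. $\square$

### 5.4 Proof of Lemma 8

By Plancherel's formula, $\|P_S\Gamma\|^2=\|\Gamma\|^2\,\mathbb P(u\in S)$, where $u$ has i.i.d. coordinates with the even density $|\gamma^*|^2/(2\pi\|\gamma\|^2)$. The same holds for $\Psi$, with $\psi$ in place of $\gamma$.

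Write $u=u^{\rm s}+u^{\rm b}$, where $u^{\rm s}_j=u_j\mathbf 1_{|u_j|\le\ell^2}$. In both cases Hoeffding's inequality gives
$$\mathbb P(u^{\rm s}\notin\mathcal C(\ell^3))\le4e^{-\ell^2/2}.$$
For $\Psi$, (A2) gives $\mathbb P(u^{\rm b}\ne0)\le nLe^{-\ell^2/L}$. This proves the first claim.

For $\Gamma$, since $\|\gamma-\psi\|\le\kappa$,
$$\delta:=\mathbb P(|u_0|>\ell^2)\le2\kappa^2+2Le^{-\ell^2/L}.$$
Up to a negligible term, it remains to bound the probability of the event
$$F=\{u^{\rm b}\in\mathcal C(3\ell^3),\ \max_j|u^{\rm b}_j|>U_n\},\qquad U_n=6\ell^3n^{3/2}.$$

If $u^{\rm b}\in\mathcal C(3\ell^3)$ is supported in a pair $\{j,j'\}$ with $j\ne j'$, then
$$|u_j^{\rm b}|\le|(j-j')u^{\rm b}_j|=\Big|\sum_l(l-j')u^{\rm b}_l\Big|\le U_n .$$
So on $F$ the vector $u^{\rm b}$ has $k\ge3$ nonzero coordinates.

Fix an ordered list of $k$ values, one of which exceeds $U_n$ in modulus, and count the positions $(j_1,\dots,j_k)$ compatible with $F$. Moving this value to another position changes $\sum_jju^{\rm b}_j$ by more than $U_n$, which is the length of the permitted interval. Its position is therefore determined by the other positions, and there are at most $n^{k-1}$ choices. Integrating over the values and dividing by the $k!$ orderings, we obtain
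$$\mathbb P(F)\le\sum_{k\ge3}\frac{n^{k-1}\delta^k}{k!}\le n^2\delta^3e^{n\delta}\le C(n^2\kappa^6+N^{-1}).\qquad\square$$

### 5.5 Proof of Proposition 3

Fix $n$. Under any pair $s$, $O_k$ has density $q_s$ with respect to a measure that does not depend on $s$. This measure is $\pi_j(y)dy$ on $\mathbb R^{j+1}$ for $j<n-1$, and $(1-\sum_{j<n-1}\pi_j(y))dy$ on $\mathbb R^n$.

Let $h_s$ be the Hellinger distance between the laws of $O_k$ under $(f,g)$ and under $s$. The last weight above is at least $p$, and $O_k$ is obtained from the complete vector by a Markov kernel. Therefore
$$p\,H_n^2((f,g),s)\le h_s^2\le H_n^2((f,g),s).\tag{9}$$

We now analyse the tests, following Baraud and Birgé (2018). Integrals and norms refer to the above measure. Let $T_1$ be a summand of $T(s,s')$, and put $\sigma=\sqrt{q_{(f,g)}}$ and $z=(\sqrt{q_s}+\sqrt{q_{s'}})/2$. Then
$$\int T_1z^2=0,\qquad2\int T_1z\sigma=\frac{h_s^2-h_{s'}^2}2,\qquad\max(\|T_1z\|,\|\sigma-z\|)\le\frac{h_s+h_{s'}}2 .$$
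Since $\sigma^2=(\sigma-z)^2+2z\sigma-z^2$ and $|T_1|\le1$, it follows that
$$\mathbb ET_1\le\tfrac54h_s^2-\tfrac18h_{s'}^2,\qquad\mathbb ET_1^2\le2(h_s^2+h_{s'}^2).$$

Let $m$ attain $\mathcal O$, and let $s=(f',g')\in\mathcal F_m\times\mathcal G_n$ represent the parts containing $f$ and $g$. Apply Bernstein's inequality with $x=N\operatorname{pen}(s')/17$. By (4) and a union bound, with probability at least $1-1/N$, for all $n\in\mathcal N$ and all candidates $s'$,
$$T(s,s')\le2h_s^2-\tfrac1{16}h_{s'}^2+\operatorname{pen}(s').$$
On this event $\operatorname{crit}(s)\le2h_s^2+\operatorname{pen}(s)$. As $T$ is antisymmetric, we also have
$$\operatorname{crit}(\hat s)\ge-T(s,\hat s)-\operatorname{pen}(s)+\operatorname{pen}(\hat s)\ge\tfrac1{16}h_{\hat s}^2-2h_s^2-\operatorname{pen}(s).$$
Thus $h_{\hat s}^2\le64h_s^2+32\operatorname{pen}(s)$.

The functions $\sqrt f$ and $\sqrt{f'}$ have norm one, and their projections by $\Pi_m$ differ by at most $N^{-9}$. So $\|\sqrt{f'}-\Pi_m\sqrt{f'}\|^2\le B(m)+2N^{-9}$, and $H^2(f,f')\le4B(m)+C/N$. Moreover $d_n/N\le v(n)+1/N$ and $1/N\le\mathcal O$. Proposition 2 and (9) now give
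$$H_n^2((f,g),\hat s)\le C\big(\mathcal O+B(m(n))+\ell^6v(n)\big).\tag{10}$$
The next lemma returns from the law of the data to the random effects.

**Lemma 9.** *For $f,f'\in\mathcal F$ and $g,g'\in\mathcal G(\kappa)$, $\ \|\Pi_{4m(n)}(f-f')\|\le CH_n((f,g),(f',g'))$.*

It remains to bound the bias of $f$. Rescale a fixed Schwartz function to obtain a real kernel $\phi$ with $\|\phi\|_1\le C$ and $0\le\phi^*\le1$, such that $\phi^*=1$ on the rectangle of index $m(n)$ and $\phi^*=0$ outside that of index $2m(n)$. Then $(\phi\star\sqrt f)^2$ is in the range of $\Pi_{4m(n)}$, so
$$\|f-\Pi_{4m(n)}f\|^2\le\|f-(\phi\star\sqrt f)^2\|^2\le C\|\sqrt f-\phi\star\sqrt f\|^2\le CB(m(n)).$$
Together with (10) and Lemma 9, this proves (5). $\square$

### 5.6 Proof of Lemma 9

Write $H_n$ for the distance in the statement. The noises are centered and have bounded fourth moments. So $|g^*(u)-1|\le Cu^2$, and likewise for $g'$. Choose $u_0>0$ with $Cu_0^2\le1/10$. With principal logarithms, put
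$$\eta=\log g^*-\log g'^*,\qquad\bar\eta=\sup_{0<|u|\le u_0}|\eta(u)|/u^2<\infty .$$

The statistic $A=Y_0-2Y_1+Y_2$ has characteristic function $g^*(u)^2g^*(-2u)$. It is centered under both laws $P$ and $P'$ of the data, so the Cauchy–Schwarz inequality gives
$$\Big|\int e^{\mathrm iuA}d(P-P')\Big|\le\frac{u^2}2\int A^2\,|dP-dP'|\le Cu^2H_n .$$
For $|u|\le u_0/2$ both characteristic functions are within $1/2$ of one. Taking logarithms, $|2\eta(u)+\eta(-2u)|\le Cu^2H_n$. Dividing by $4u^2$ yields $\bar\eta\le\bar\eta/2+CH_n$. Hence
$$|g^*(u)-g'^*(u)|\le Cu^2H_n\qquad\text{for }|u|\le u_0 .$$

Let $\chi,\chi'$ be the characteristic functions of $Z$ under $g$ and $g'$. Let $z$ lie in the rectangle of index $4m(n)$. Then $z\cdot Z=\sum_ja_j\epsilon_j$, where $\sum_ja_j^2=z^\top\Sigma_nz\le C\ell^{-2}$ by (6). Since $\chi(z)=\prod_jg^*(a_j)$, we get $|\chi(z)|\ge1/2$ and $|\chi(z)-\chi'(z)|\le CH_n$. On this rectangle, therefore,
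$$|f^*-f'^*|\le2|f^*\chi-f'^*\chi'|+CH_n|f'^*|.$$
The functions $f^*\chi$ and $f'^*\chi'$ are the Fourier transforms of the two densities of $\tilde\theta$. These densities are bounded by $L$, so their $\mathbb L^2$-distance is at most $2\sqrt LH_n$. We conclude by Plancherel's formula and $\|f'\|^2\le L$. $\square$

### 5.7 Proofs of Theorem 4 and Corollary 5

The sequence $B(m(n))$ is nonincreasing and $v(n)$ is nondecreasing. On the event of Proposition 3, for $n'\ge n$,
$$\|\hat f_n-\hat f_{n'}\|^2\le C\big(\mathcal O+B(m(n))+\ell^6v(n')\big).$$
For $N\ge N_0$ this gives $\widehat G(n)\le C(\mathcal O+B(m(n)))$. By the definitions of $\widehat G$ and $\hat n$,
$$\|\hat f_{\hat n}-\hat f_n\|^2\le\widehat G(n\wedge\hat n)+V(n\vee\hat n)\le2\big(\widehat G(n)+V(n)\big).$$
Combining this with (5) gives the bound of Theorem 4 on that event. We always have $\|\hat f-f\|^2\le4L$, so the complementary event contributes at most $4L/N\le C\mathcal O$. This proves Theorem 4.

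On $\mathcal A_b(M)$ we have $B(m)\le M(m_1^{-2b_1}+m_2^{-2b_2})$. Let $\rho=N^{-\bar b/(2\bar b+1)}$. The choice $m_i=\lceil\rho^{-1/b_i}\rceil$ gives $\mathcal O\le C\ell^6\rho^2$. Also $B(m(n))\le C\ell^Cn^{-\nu}$. Put
$$n^\circ=\min\big(J,\ N,\ \ell^{-2}\kappa^{-6/(\nu+2)},\ e_N^{-1/\nu}\big).$$
As $\nu\ge1$, we have $(n^\circ)^{-\nu}\le\ell^{2\nu}(r_N+e_N)$. If $n^\circ<4$, the trivial bound $4L$ suffices. Otherwise $n=\lfloor n^\circ\rfloor$ belongs to $\mathcal N$, again because $\nu\ge1$, and $v(n)\le\kappa^{6\nu/(\nu+2)}+e_N$. This proves the bound for $f$.

Integration over $[-\ell^2,\ell^2]$ multiplies the squared error by at most $2\ell^2$. The omitted part of the marginal has squared norm at most
$$\int_{|x|>\ell^2}e^{-|x|/L}dx\int e^{|\theta|/L}f^2(\theta)d\theta,$$
which is negligible. $\square$

### 5.8 Proof of Theorem 6

*Part (a).* Take Gaussian noise and no dropout. The data can be simulated from the $\theta_k$, so it suffices to treat direct observation.

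Let $h_0\ge0$ be smooth and compactly supported, with $\|h_0\|=1$, and equal to a positive constant on $[0,1]^2$. Let $\phi\ne0$ be smooth and supported in $(0,1)^2$, with $\int\phi=0$. With $\rho$ and $m_i$ as in Section 5.7, put $\phi_a(\theta)=\phi(m_1\alpha-a_1,m_2\beta-a_2)$ for integers $0\le a_i<m_i$. For signs $\sigma_a$ and a small constant $c_0$, let $\sqrt{f_\sigma}$ be proportional to $h_0+c_0\rho\sum_a\sigma_a\phi_a$. The normalizing constant does not depend on $\sigma$.

The derivative of order $k$ of $\sum_a\sigma_a\phi_a$ in direction $i$ has norm $O(m_i^k)$. By interpolation, $f_\sigma\in\mathcal A_b(M)$. Changing one sign changes $f_\sigma$ on one cell only, by at least $c\rho^2/(m_1m_2)$ in squared norm, and by at most $Cc_0^2\rho^2/(m_1m_2)\le Cc_0^2/N$ in squared Hellinger distance. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives $\mathcal R\ge c\rho^2$.

*The marked model.* For parts (b) and (c), let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Given real numbers $w_1,w_2,w_3$, put
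$$\zeta(x,\omega)=\frac\kappa6\sum_{h=1}^3\cos(h\omega-w_hx).$$
In the marked model the $\epsilon_j$ are standard Gaussian. Given $(\theta,\epsilon)$, marks $\omega_j\in\mathbb T$ are drawn independently, with densities $1+\zeta(\epsilon_j,\cdot)$ relative to the uniform law. Thus
$$\mathbb E[e^{\mathrm ih\omega_j}\mid\theta,\epsilon]=\frac\kappa{12}e^{\mathrm iw_h\epsilon_j},\qquad h=1,2,3.\tag{11}$$

We say that $\lambda\in\mathbb R^2$ is *readable at level $\rho_1$ from $n$ visits* if, for some $w_1,w_2,w_3$, there is a continuous function $S:\mathbb R^n\times\mathbb T^n\to[-1,1]$ with two properties. First, $S(y,\omega)$ is unchanged when an affine function of $j$ is added to $(\omega_j)$. Second, for every $\theta$,
$$\mathbb E_\epsilon\big|\mathbb E[S(Y,\omega)\mid\theta,\epsilon]-\rho_1\sin(\lambda\cdot\theta)\big|\le N^{-2}.\tag{12}$$

**Lemma 10.** *There is a constant $C_1$ with the following property. Let $n\ge4$, and let $\lambda$ lie on the $i$-th coordinate axis, with $|\lambda|\ge1$ and $\lambda^\top\Sigma_n\lambda\ge C_1\ell$. Let $0<\rho\le|\lambda|^{-b_i}/2$. Assume either that $n>J$, or that $\kappa>0$ and $\lambda$ is readable from $n$ visits at a level $\rho_1\ge2\rho/(1-p)$. Then $\min(\mathcal R,\mathcal R_i)\ge c\rho^2$.*

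For a positive integer $K$, set
$$n=10K+1,\qquad w=\ell\sqrt K,\qquad\lambda^{(1)}=(w,0),\qquad\lambda^{(2)}=(0,2Kw\Delta).\tag{13}$$

**Lemma 11.** *If $\kappa>0$ and $\ell^2\le K\le\kappa^{-2}$, then $\lambda^{(1)}$ and $\lambda^{(2)}$ are readable from $n$ visits at level $\rho_1=K(\kappa/12)^3\ell^{-4}$.*

*Part (b).* For $\lambda=\lambda^{(i)}$, (6) gives $\lambda^\top\Sigma_n\lambda\ge c\ell^2$. Also $|\lambda|^{-b_i}\ge c\ell^{-b_i}K^{-\nu_i/2}$. Taking $K=J$ and using the case $n>J$ of Lemma 10 gives the term $J^{-\nu_i}$.

For the other term, let $\kappa>0$. We may assume $\kappa^{-6/(\nu_i+2)}\ge2\ell^2$. Indeed the risks are nondecreasing in $\kappa$, and reducing $\kappa$ until this holds costs only a power of $\ell$. Take $K=\lfloor\kappa^{-6/(\nu_i+2)}\rfloor$, which is at most $\kappa^{-2}$ because $\nu_i\ge1$. Both $K\kappa^3$ and $K^{-\nu_i/2}$ are at least $\frac12\kappa^{3\nu_i/(\nu_i+2)}$. Lemmas 10 and 11, with $\rho=\frac12\min(|\lambda|^{-b_i},(1-p)\rho_1)$, give the result.

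*Part (c).* Take $n=4$ and $\lambda=(0,w\Delta)$, now with $w=C\sqrt\ell$ for a large constant $C$. Let $w_1=0$, $w_2=w_3=-w$ and
$$S(y,\omega)=\sin\big(w(y_1-y_0)-2\omega_0+3\omega_1-\omega_3\big).$$
By (11), $\mathbb E[S\mid\theta,\epsilon]=(\kappa/12)^3\sin(w\Delta\beta)$. So $\lambda$ is readable at level $(\kappa/12)^3$, and Lemma 10 applies with the same formula for $\rho$. $\square$

### 5.9 Proof of Lemma 10

*The two densities.* Let $\varphi$ and $\varphi_2$ be the standard Gaussian densities on $\mathbb R$ and $\mathbb R^2$, and put
$$f_\pm(\theta)=\varphi_2(\theta)\big(1\pm\rho\sin(\lambda\cdot\theta)\big).$$
These densities belong to $\mathcal F$. By the binomial series, the $k$-th Fourier coefficient of $\sqrt{1\pm\rho\sin x}$ is at most $2\rho^{|k|}$ in modulus. The Sobolev seminorm of $\sqrt{f_\pm}$ is therefore at most
$$C\sum_{k\in\mathbb Z}\rho^{|k|}(1+|k\lambda|^{b_i})\le C(1+\rho|\lambda|^{b_i})\le C,$$
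with constants depending only on $b$. So $f_\pm\in\mathcal A_b(M)$. The squared distance between $f_+$ and $f_-$ is at least $c\rho^2$, and so is that between their $i$-th marginals.

With prior $\varphi_2$ and Gaussian noise, the posterior law of $\theta$ given $n$ visits is Gaussian with covariance $(I+\Sigma_n^{-1})^{-1}\succeq c\Sigma_n$. So $|\mathbb E[e^{\mathrm i\lambda\cdot\theta}\mid Y]|\le\exp(-c\lambda^\top\Sigma_n\lambda)$. For $C_1$ large, this gives
$$\int_{\mathbb R^n}|q_{(f_+,\varphi)}-q_{(f_-,\varphi)}|\le N^{-2}.\tag{14}$$
If $n>J$, take Gaussian noise and no dropout. The two samples are then within $1/N$ in total variation, and Le Cam's two-point bound concludes. Assume now that $n\le J$.

*Noises and rules.* For $\Lambda>0$ let
$$g_\Lambda(x)=z_\Lambda^{-1}\varphi(x)\big(1+\zeta(x,\Lambda x)\big),$$
where $z_\Lambda$ is the normalizing constant. This density is even, $|\zeta|\le\kappa/2$, and $z_\Lambda\to1$ as $\Lambda\to\infty$. Hence $g_\Lambda\in\mathcal G(\kappa)$ for large $\Lambda$.

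Let $\bar p=(1+p)/2$, and let $Y$ denote the first $n$ measurements. Under hypothesis $\pm$, an individual completes the study with probability
$$\bar p\Big(1\mp\frac\rho{\rho_1}S(Y,\Lambda Y)\Big)\in[p,1],$$
and otherwise leaves after visit $n-1$. This rule satisfies (A3). Since $\Lambda(Y_j-\epsilon_j)$ is affine in $j$, we have $S(Y,\Lambda Y)=S(Y,\Lambda\epsilon)$.

*Averaging over $\Lambda$.* Keep $N$ and $J$ fixed, and draw $\Lambda$ uniformly from $[\Lambda_0,2\Lambda_0]$. Given $\Lambda$, the joint density of all the variables $(\theta_k,\epsilon_{k,j},\tau_k)$ equals
$$z_\Lambda^{-N(J+1)}F_\pm(\theta,\epsilon,\tau,\Lambda\epsilon).$$
Here $F_\pm(\theta,\epsilon,\tau,\omega)$ is the joint density in the marked model, with random effects $f_\pm$ and completion probability $\bar p(1\mp\rho S(Y,\omega)/\rho_1)$. It is continuous in $\omega\in\mathbb T^{N(J+1)}$.

For almost every $\epsilon$, the $N(J+1)$ coordinates are linearly independent over $\mathbb Q$. By Weyl's equidistribution theorem, the average over $\Lambda$ then converges to $\int F_\pm\,d\omega$ as $\Lambda_0\to\infty$. This limit is a probability density, so by Scheffé's lemma the convergence holds in total variation.

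In the limit the individuals are independent and the noise is Gaussian. By (12), at a cost of $1/N$ in total variation for the whole sample, we may replace the completion probability by $\bar p(1\mp\rho\sin(\lambda\cdot\theta))$.

*Comparison of the limits.* The random effects of the completers now have sub-density
$$\bar p\,\varphi_2(\theta)\big(1-\rho^2\sin^2(\lambda\cdot\theta)\big)$$
under both hypotheses, and their noise is independent of $\theta$. So the completers contribute nothing to the total variation distance, whatever $J$ is. For the other individuals, the two sub-densities of $\theta$ differ by $f_+-f_-$, and only $n$ visits are seen. By (14), they contribute at most $N^{-2}$ per individual.

For $\Lambda_0$ large, the two mixtures of sample laws are thus within $4/N$ in total variation. Le Cam's bound for two mixtures concludes the proof. $\square$

### 5.10 Proof of Lemma 11

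*Triples of visits.* Take $w_1=0$. For integers $1\le a\le K$ and $|l|\le K$, define $j$ and $r$ as follows.

| $\lambda$ | $w_2$ | $w_3$ | $r$ | $j$ |
|---|---|---|---|---|
| $\lambda^{(1)}$ | $2w$ | $w$ | $K+a$ | $r+l$ |
| $\lambda^{(2)}$ | $-w$ | $-w$ | $2K+l$ | $a$ |

In both cases the triples $(j,j+r,j+3r)$ are distinct and lie in $\{0,\dots,n-1\}$. Moreover
$$w_2x_j-w_3x_{j+r}=\lambda+(0,wl\Delta).$$
Let $\tilde\epsilon_j=Y_j-x_j\cdot\tilde\theta=\epsilon_j-x_j\cdot Z$ be the residuals, and put
$$W_{a,l}=\exp\Big(\mathrm i\big(2\omega_j-3\omega_{j+r}+\omega_{j+3r}-w_2\tilde\epsilon_j+w_3\tilde\epsilon_{j+r}-\lambda\cdot\tilde\theta\big)\Big).$$
This is a continuous function of $(Y,\omega)$, invariant under affine shifts of the marks. By (11),
$$\mathbb E[W_{a,l}\mid\theta,\epsilon]=(\kappa/12)^3e^{-\mathrm i\lambda\cdot\theta}e^{\mathrm ilw\Delta Z_2}.\tag{15}$$

*A filter removing the last factor.* Let $\delta=\ell^2/K\le1$, and put
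$$c_l=\frac{\sin(2\delta l)}{\pi l}\exp\Big(-\frac{l^2\ell^2}{2K^2}\Big),\qquad c_0=\frac{2\delta}\pi,$$
so that $|c_l|\le\delta$. If $G$ is standard Gaussian, comparing Fourier coefficients shows that
$$\sum_{l\in\mathbb Z}c_le^{\mathrm ilx}=\mathbb P\big(x+\ell G/K\in[-2\delta,2\delta]+2\pi\mathbb Z\big).$$
Also $\sum_{|l|>K}|c_l|\le e^{-\ell^2/2}$. Hence
$$\Big|\sum_{|l|\le K}c_le^{\mathrm ilx}-1\Big|\le3e^{-\ell^2/2}\qquad\text{for }|x|\le\delta .$$
By (6) and (13), $w\Delta Z_2$ is centered Gaussian with variance at most $\ell^2/K^2$. It therefore lies in $[-\delta,\delta]$ outside an event of negligible probability.

Set $W=\sum_{a,l}c_lW_{a,l}$. By (15), outside that event,
$$\big|\ell^{-4}\,\mathbb E[W\mid\theta,\epsilon]-\rho_1e^{-\mathrm i\lambda\cdot\theta}\big|\le3e^{-\ell^2/2}.\tag{16}$$

*The size of $W$.* Work conditionally on $(\theta,\epsilon)$. Then $W$ has at most $3K^2$ terms. Each is a product of three characters of distinct marks, with a coefficient of modulus at most $\ell^2/K$.

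Write each character as its mean, of modulus $\kappa/12$, plus a centered variable bounded by $2$. This splits $W$ into eight sums of the form
$$\sum_{j_1<\dots<j_d}A_{j_1\dots j_d}\,\eta^{(1)}_{j_1}\cdots\eta^{(d)}_{j_d},\qquad0\le d\le3,$$
where each $\eta^{(h)}_j$ is a centered function of $\omega_j$. We bound the Euclidean norm $|A|$ of the coefficients.

- For $d=3$ and $d=2$, the retained indices determine the triple, so $|A|\le C\ell^2$.
- For $d=1$, an index occupies a given place in at most $3K$ triples, so $|A|\le C\sqrt K\kappa^2\ell^2$.
- For $d=0$, $|A|\le CK\kappa^3\ell^2$.

As $K\le\kappa^{-2}$, we have $|A|\le C\ell^2$ in all cases. For $d\ge1$, each sum is a martingale in its largest index. Rio's inequality, applied $d$ times to real and imaginary parts, bounds its $\mathbb L^q$-norm by $(C\sqrt q)^d|A|$. Thus $\|W\|_q\le Cq^{3/2}\ell^2$ for $q\ge2$. With $q=\ell$,
$$\mathbb E\big[\ell^{-4}|W|\,\mathbf 1_{|W|>\ell^4}\mid\theta,\epsilon\big]\le(C\ell^{-1/2})^\ell,$$
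which is negligible.

Let $S$ be $-\ell^{-4}\operatorname{Im}W$ truncated to $[-1,1]$. It is continuous and invariant under affine shifts of the marks. The last display and (16) give (12). $\square$
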